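\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\D}{\mathbb D}
\newcommand{\f}{\mathcal F}
\newcommand{\g}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wh}{\widehat}

\title{What linear-quadratic costs reveal about non-Markovian switching}
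\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the optimal costs of finite-horizon linear-quadratic problems say about the underlying switching model, that is, a c\`adl\`ag regime process in a compact metric space together with the filtration of the controller. We prove that the costs, taken over all state dimensions, determine exactly the Hoover--Keisler adapted distribution of the model. They converge if and only if the adapted distributions do, the regime paths carrying the topology of convergence in measure. Noise-free systems suffice for this, but not those of bounded dimension. One model is at least as cheap as another in every problem if and only if the two are linked by a causal $L^2$ contraction. For Poisson sensors of a hidden finite-state process, compared uniformly over the underlying laws, this becomes a linear matrix inequality. In particular, inspections at rate $\lambda$ are at least as good as an alarm with rates $\beta_0,\beta_1$ exactly when $\lambda\ge(\sqrt{\beta_1}-\sqrt{\beta_0})^2$, although a convex non-quadratic cost can favour the alarm whenever $\lambda<|\beta_1-\beta_0|$.
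\end{abstract}

\section{Introduction}

Consider a controlled linear equation whose coefficients are modulated by a regime process $I$,
\begin{equation}\label{state}
\left\{\begin{array}{rcl}
dX_t&=&\big(A(t,I_t)X_t+B(t,I_t)u_t\big)\,dt+\sum_{j=1}^dC^j(t,I_t)X_t\,dW^j_t,\\[2pt]
X_0&=&x\in\R^n,
\end{array}\right.
\end{equation}
where $W$ is an independent Brownian motion, together with the cost
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\big(\la S(t,I_t)X_t,X_t\ra+|u_t|^2\big)\,dt+\la G(I_T)X_T,X_T\ra\Big].
\end{equation}
For a Markov chain $I$ the minimum is given by coupled Riccati equations \cite{CFT}. Confortola, Fuhrman, Guatteri and Tessitore \cite{CFGT} replaced the chain by a marked point process with continuous compensator, and solved the problem through a Riccati backward stochastic differential equation. In their setting a mark need not change the coefficients: it may be a warning of a coming switch, or news about the reliability of later warnings. The optimal cost is thus a function $V(\M,\Sigma)$ of the system $\Sigma=(A,B,C,S,G,x)$ and of a \emph{switching model} $\M$, made of $I$ and the filtration of the controller.

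In this paper we let $\Sigma$ vary and ask what the numbers $V(\M,\Sigma)$ say about $\M$. When do two models have the same costs, or nearly the same? When is one of them always the cheaper?

If the regime enters only through an additive forcing term, the optimal control depends on forecasts only through conditional means. One might therefore expect quadratic costs to miss most of the structure of the filtration. For regime-dependent coefficients we find that
\[
V(\M,\Sigma)=V(\wh\M,\Sigma)\ \text{ for all }\Sigma
\quad\Longleftrightarrow\quad
\M\text{ and }\wh\M\text{ have the same adapted distribution}.
\]
In other words, the costs determine the law of $I$, the law of its conditional laws, the law of the conditional laws of those, and so on. The same equivalence holds for convergence; see Theorems \ref{th:conv} and \ref{th:ident}. It is enough to use systems with $C=0$, $S=0$, constant $B$ and no explicit time dependence. However, systems with $C=0$ and bounded state dimension are not enough (Proposition \ref{pr:dim}).

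Although the costs identify a model completely, they do not order models as general convex costs do. By Theorem \ref{th:order}, $V(\M,\cdot)\le V(\wh\M,\cdot)$ if and only if there is an $L^2$ contraction from $\wh\M$ to $\M$ that fixes constants, commutes with functionals of the regime and preserves adaptedness. It is not required to preserve positivity. For Poisson sensors Theorem \ref{th:sensor} turns this into a finite criterion. As an illustration, suppose that an alarm sounds at rate $100$ or $121$ according to a hidden binary condition of the plant. Exact inspections of that condition at Poisson rate $1$ are then at least as good in every linear-quadratic problem, whatever the joint law of condition and regime. For a suitable law and an absolute-value cost, the alarm is better than inspections at any given rate below $21$.

The Riccati equation with coefficients independent of $W$ goes back to Bismut \cite{Bi}. Later work on switching with random coefficients, such as \cite{CL,WLXZ}, concerns solvability for a fixed model. Adapted distributions and their convergence are due to Hoover and Keisler \cite{HK,Ho}; see \cite{BPSZ} for the current theory and \cite{BLO} for a characterization by higher rank signatures. The closest results that we know use optimal stopping. For natural filtrations, stopping values generate the adapted topology in discrete time \cite{BBBE}. In continuous time, with the Skorokhod topology, the same is proved for natural filtrations and limits with continuous paths \cite[Theorem 1.1]{BBPSZ}, and it is noted there that the equivalence fails when the limit jumps. Our characterization allows both jumps and general filtrations. Its easier half, the continuity of the costs, is a stability statement for backward equations in the spirit of \cite{BDM}.

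Theorem \ref{th:order} is modelled on Blackwell's comparison of experiments \cite{Bl}. For a single observation, unbiased variance-reducing maps that need not be positive were used by Zhu and Wang \cite{ZW} as a sufficient condition for the completely less noisy order of quantum channels; see also \cite{Hi}. The gap between the thresholds $1$ and $21$ parallels the known gap between the less noisy and degradation orders for erasure channels \cite{MP,PW}. What we add is the equivalence with control costs in continuous time and the criterion for sensors.

We do not treat infinite horizons. We also leave open whether a bounded dimension suffices for identification when noise is allowed, or when all news arrives at totally inaccessible times.

\section{General framework and preliminaries}

We fix a horizon $T>0$ and a compact metric space $K$ with at least two points, for instance a finite set. Let $\D$ be the space of c\`adl\`ag paths $\iota:[0,T]\to K$, with the $\sigma$-algebra generated by the coordinates. A prime denotes transposition. The symbols $\cS_n$ and $\cS_n^+$ stand for the symmetric and the non-negative definite $n\times n$ matrices, and $\|\cdot\|$ for an $L^2$ norm.

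\begin{definition}
A \emph{switching model} $\M=(\Omega,\f_T,(\f_t)_{t\le T},\P,I)$ is a filtered probability space satisfying the usual conditions, with $L^2(\f_T)$ separable, together with an adapted process $I$ with paths in $\D$.
\end{definition}

This includes the filtrations of the marked point processes of \cite{CFGT}, the regime being the current mark or a measurable function of it. We write $\E^t$ for conditional expectation given $\f_t$, and put hats on the objects of a second model $\wh\M$. A time $t\in(0,T)$ is \emph{regular} for $\M$ if $\f_{t-}=\f_t$. By separability, all but countably many times are regular. The map $s\mapsto\E^s$ is strongly right-continuous on $L^2(\f_T)$, and strongly continuous at regular times.

Let $\cC$ be the uniformly closed algebra of real functions on $\D$ generated by
\begin{equation}\label{gen}
\iota\mapsto f(\iota_T),\qquad \iota\mapsto\int_0^T\varphi(s)f(\iota_s)\,ds,\qquad f\in C(K),\ \varphi\in L^1(0,T).
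\end{equation}
It contains $\int_a^bf(s,\iota_s)\,ds$ for every $f\in C([0,T]\times K)$, and it generates the $\sigma$-algebra of $\D$. The topology it induces is that of convergence in measure for $dt+\delta_T$.

\begin{definition}
An \emph{adapted function} is a formal expression $\xi$ built from elements of $\cC$ by finitely many sums, products and applications of symbols $\E^t$, $t\in[0,T]$. Reading $g\in\cC$ as $g(I)$ gives a bounded random variable in each model. We denote its expectation by $m_\xi(\M)$.

Two models have the \emph{same adapted distribution} if $m_\xi(\M)=m_\xi(\wh\M)$ for all $\xi$. A sequence $\M^\nu$ \emph{converges in adapted distribution} to $\M$ if $m_\xi(\M^\nu)\to m_\xi(\M)$ whenever all the times occurring in $\xi$ are regular for $\M$.
\end{definition}

\begin{remark}
Equality of adapted distributions forces $I$ and $\wh I$ to have the same law. By bounded approximation under this law and the Weierstrass theorem, it extends to expressions containing arbitrary bounded measurable path functionals and compositions with continuous functions. It is therefore the equivalence of \cite{HK}. Our notion of convergence refers to the path topology induced by $\cC$, which is weaker than the Skorokhod topology used in \cite{BBPSZ}.
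\end{remark}

\section{Assumptions and statement of the problem}

Given $\M$, we take the product of $\Omega$ with the $d$-dimensional Wiener space and let $(\g_t)$ be the completed product filtration, so that $L^2(\g_t)=L^2(\f_t)\otimes L^2(\f_t^W)$. Admissible controls are the $(\g_t)$-progressive $\R^k$-valued processes with $\E\int_0^T|u_t|^2dt<\infty$.

\begin{hypothesis}\label{hyp}
The functions $A,C^j:[0,T]\times K\to\R^{n\times n}$, $B:[0,T]\times K\to\R^{n\times k}$, $S:[0,T]\times K\to\cS_n^+$ and $G:K\to\cS_n^+$ are continuous.
\end{hypothesis}

A \emph{system} is a tuple $\Sigma=(A,B,C,S,G,x)$ satisfying Hypothesis \ref{hyp}, with arbitrary dimensions $n,k,d$. We set $V(\M,\Sigma)=\inf_uJ(u)$, with $X$ and $J$ given by \eqref{state} and \eqref{cost}. We use one smaller and one larger class.
\begin{itemize}
\item A system is \emph{elementary} if $C=0$, $S=0$, $B$ is constant and $A$ depends on the regime only.
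\item In a \emph{path-dependent system}, $A,B,C,S$ are bounded progressively measurable functionals of $(t,I,W)$ and $G$ is a bounded measurable functional of $(I,W)$, with $S,G\ge0$.
\end{itemize}
When $C=0$ and the data do not involve $W$, averaging a control over $W$ does not increase its cost. In that case we work on $\Omega$ alone.

The \emph{inverse problem} is to describe what the function $V(\M,\cdot)$ determines about $\M$, and in which topology. The \emph{comparison problem} is to decide when $V(\M,\cdot)\le V(\wh\M,\cdot)$.

We need the Riccati equation in a general filtration. The next statement is essentially known \cite{Bi}, and we include a proof along the lines of \cite{CFGT}. Put
\[
F(t,i,P)=A'P+PA+\sum_j(C^j)'PC^j-PBB'P+S,
\]
with the coefficients evaluated at $(t,i)$.

\begin{proposition}\label{pr:ric}
Assume Hypothesis \ref{hyp}. In every model the equation
\begin{equation}\label{ric}
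P_t=\E^t\Big[G(I_T)+\int_t^TF(s,I_s,P_s)\,ds\Big]
\end{equation}
has a unique bounded c\`adl\`ag $\cS_n$-valued solution. Moreover $V(\M,\Sigma)=\E\la P_0x,x\ra$, and $0\le P_t\le c\,\Id$ with $c$ independent of the model.
\end{proposition}

\begin{proof}
Let $J(t,x,u)$ be the cost from the initial condition $(t,x)$, conditioned on $\g_t$. By Gronwall's lemma $J(t,x,0)\le c|x|^2$, with $c$ independent of $t$ and $\M$. Take a bounded Lipschitz map $\pi:\cS_n\to\cS_n$ equal to the identity on $\{|P|\le c+1\}$, and put $\tilde F(t,i,P)=F(t,i,\pi(P))$. Then $\tilde F$ is Lipschitz in $P$ and bounded by some $c_1>0$, so Picard iteration solves \eqref{ric} with $\tilde F$ in place of $F$.

Suppose $|P|\le c$ on $[t_0,T]$, as is the case for $t_0=T$. Then $|P_t|\le c+1$ for $t\ge t_0-1/c_1$, and the truncation is inactive there. The martingale part of $P$ is independent of $W$, so its covariation with $X$ vanishes. It\^o's formula and localization give, for these $t$,
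\[
J(t,x,u)=\la P_tx,x\ra+\E\Big[\int_t^T|u_s+B'P_sX_s|^2ds\,\Big|\,\g_t\Big].
\]
The choices $u=0$ and $u=-B'PX$ show that $0\le P_t\le c\,\Id$. After finitely many steps we reach $t=0$, where the identity yields the value. Uniqueness holds because $F$ is locally Lipschitz in $P$.
\end{proof}

\section{Solution of the inverse problem}

\subsection{The terminal cost problem}

We begin with an auxiliary problem in which the terminal weight depends on the whole regime path. Let $Q:\D\to\cS_n^+$ have entries in $\cC$, let $b\in L^2(0,T;\R^{n\times k})$ and $x\in\R^n$, and define
\begin{equation}\label{terminal}
v(\M;Q,b,x)=\inf_u\E\Big[\la Q(I)Z,Z\ra+\int_0^T|u_s|^2ds\Big],\qquad Z=x+\int_0^Tb(s)u_s\,ds.
\end{equation}
Elementary systems can imitate this problem by recording the regime path in a rotation of the state space. The idea of recording a path by its developments in compact groups is taken from Chevyrev and Lyons \cite{ChL}. The point to be checked is that the controller gains nothing from the added coordinates.

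\begin{proposition}\label{pr:real}
For all $Q,b,x$ as above and every $\varepsilon>0$ there is an elementary system $\Sigma$ such that $|V(\M,\Sigma)-v(\M;Q,b,x)|\le\varepsilon$ for every model $\M$.
\end{proposition}

\begin{proof}
Comparison with $u=0$ restricts the infimum in \eqref{terminal} to controls with $\E\int_0^T|u_s|^2ds\le|x|^2\sup|Q|$. Hence $v$ is continuous, uniformly in $\M$, under $L^2$ convergence of $b$ and uniform convergence of bounded measurable weights $Q\ge0$. We use this repeatedly.

\emph{First step: reduction of the data.} Given a continuous map $\Xi$ from $K$ to the skew-symmetric $N\times N$ matrices, let $U_t(\iota)\in O(N)$ solve $\dot U_t=\Xi(\iota_t)U_t$, $U_0=\Id$. Consider all functionals $q(U_T(\iota),\iota_T)$, with $N$ and $\Xi$ arbitrary and $q$ continuous on $O(N)\times K$. Using block diagonal $\Xi$ and Tietze's theorem, finitely many of them can be written with the same $\Xi$. They therefore form an algebra.

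Take $N=3$, $J_{jl}=e_je_l'-e_le_j'$ and $\Xi(i)=\omega J_{12}+\delta f(i)J_{13}$. Duhamel's formula gives, uniformly in $\iota$ as $\delta\to0$,
\[
\la e_1,U_T(\iota)e_3\ra=\delta\int_0^T\cos\big(\omega(T-s)\big)f(\iota_s)\,ds+O(\delta^2).
\]
These cosines span a dense subspace of $L^1(0,T)$. So the uniform closure of the algebra contains the functions \eqref{gen}, and hence $\cC$. Projecting matrix approximants onto $\cS_n^+$, we may assume that $Q(\iota)=q(U_T(\iota),\iota_T)$ with $q\ge0$ continuous.

We may also assume that $b(s)=\sum_{j=0}^rb_j(T-s)^j/j!$. Then $Z=z_0(T)$, where $\dot z_j=z_{j+1}+b_ju$ for $0\le j\le r$, $z_{r+1}=0$, and the initial value is $(x,0,\dots,0)$. After enlarging $n$ and padding $q$ with zeros, it remains to approximate
\[
w(q)=\inf_u\E\Big[\la q(U_T,I_T)Z_T,Z_T\ra+\int_0^T|u_t|^2dt\Big],\qquad\dot Z=A_0Z+B_0u,\quad Z_0=x_0,
\]
where $A_0,B_0$ are constant and $U_t=U_t(I)$.

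\emph{Second step: the elementary system.} Let $dh$ be the Haar probability on $O(N)$. Let $E_m\subset L^2(dh)$ be the finite-dimensional space of polynomials of degree at most $m$ in the matrix entries. The formula $(\rho(g)f)(h)=f(g^{-1}h)$ defines a smooth orthogonal representation of $O(N)$ on $E_m$, whose derivative at the identity we call $d\rho$. Let $\psi(h)=c_m(N+\operatorname{tr}h)^m$, normalized by $\int\psi^2dh=1$. Since $N+\operatorname{tr}h$ is non-negative and has its only maximum at $\Id$, the measures $\psi^2dh$ converge weakly to $\delta_{\Id}$ as $m\to\infty$.

Define $\Sigma$ on the state space $E_m\otimes\R^n$, with control space $E_m\otimes\R^k$ and initial state $\psi\otimes x_0$, by
\begin{gather*}
A(i)=d\rho(\Xi(i))\otimes\Id+\Id\otimes A_0,\qquad B=\Id\otimes B_0,\\
\la G(i)f,f\ra=\int\la q(h,i)f(h),f(h)\ra\,dh.
\end{gather*}
Write $X_t=\rho(U_t)\tilde X_t$ and $u_t=\rho(U_t)\tilde u_t$. Since $U$ is adapted, $u\mapsto\tilde u$ is an isometric bijection of the admissible controls. As $\frac d{dt}\rho(U_t)=d\rho(\Xi(I_t))\rho(U_t)$, for each $h$ we have
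\[
\tfrac d{dt}\tilde X_t(h)=A_0\tilde X_t(h)+B_0\tilde u_t(h),\qquad\tilde X_0(h)=\psi(h)x_0.
\]
By invariance of $dh$,
\[
J(u)=\int\E\Big[\la q(U_Th,I_T)\tilde X_T(h),\tilde X_T(h)\ra+\int_0^T|\tilde u_t(h)|^2dt\Big]dh.
\]

\emph{Third step: passage to the limit.} Put $q_h(g,i)=q(gh,i)$. Minimizing separately for each $h$ gives a lower bound for the value, and using only controls of the form $\tilde u=\psi\otimes u$ gives an upper bound:
\[
\int w(q_h)\,\psi(h)^2dh\ \le\ V(\M,\Sigma)\ \le\ w\Big(\int q_h\,\psi(h)^2dh\Big).
\]
The weights $q_h$ are uniformly bounded and tend uniformly to $q$ as $h\to\Id$. Both bounds therefore tend to $w(q)$ as $m\to\infty$, uniformly in $\M$.
\end{proof}

For a bounded measurable $\varphi\ge0$ let $\Lambda_\varphi=\int_0^T\varphi(s)\E^s\,ds$, a self-adjoint operator on $L^2(\f_T)$. A \emph{word} is an expression
\[
\mathsf w=g_0\Lambda_{\varphi_1}g_1\cdots\Lambda_{\varphi_r}g_r,\qquad r\ge0,\quad g_j\in\cC.
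\]
It defines an operator in every model, with $g_j$ acting as multiplication by $g_j(I)$.

\begin{proposition}\label{pr:words}
Suppose that $V(\M^\nu,\Sigma)\to V(\M,\Sigma)$ for every elementary $\Sigma$. Then, for every word $\mathsf w$, the number $\la1,\mathsf w1\ra_{L^2}$ computed in $\M^\nu$ converges to the one computed in $\M$.
\end{proposition}

\begin{proof}
By Proposition \ref{pr:real} all the values \eqref{terminal} converge. The operator $Lu=\int_0^Tb(s)u_s\,ds$, from controls to $L^2(\f_T;\R^n)$, has adjoint $(L^*Y)_s=b(s)'\E^sY$. Thus
\[
\Lambda:=LL^*=\int_0^Tb(s)b(s)'\,\E^s\,ds.
\]
For any bounded operator $M$ between Hilbert spaces, the minimum of $\|y+Mu\|^2+\|u\|^2$ is $\la y,(\Id+MM^*)^{-1}y\ra$. With $y=Q^{1/2}x$ and $M=\sqrt\varepsilon\,Q^{1/2}L$ we get, for small $\varepsilon>0$,
\[
v(\M;Q,\sqrt\varepsilon\,b,x)=\sum_{r\ge0}(-\varepsilon)^r\la x,(Q\Lambda)^rQx\ra_{L^2}.
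\]
The $r$-th coefficient is bounded by $c^{r+1}$, with $c$ independent of the model. Convergence of the sums for all small $\varepsilon$ therefore implies convergence of each coefficient to its value in $\M$.

Since $(Q\Lambda)^rQ$ is self-adjoint, polarization gives the same for $\la y,(Q\Lambda)^rQx\ra_{L^2}$, for all $x,y\in\R^n$. This remains true for a symmetric $Q$ of any sign with entries in $\cC$. Indeed it holds for $Q+a\,\Id$ for all large $a$, and the expression is a polynomial in $a$ of degree at most $r+1$.

Now index the coordinates by $0,\dots,r+1$. Let $Q_{j,j+1}=Q_{j+1,j}=g_j$ for $0\le j\le r$, with all other entries zero, and let $b=\diag(0,\sqrt{\varphi_1},\dots,\sqrt{\varphi_r},0)$. Each of the $r+1$ factors $Q$ moves the index by one, so
\[
\la e_0,(Q\Lambda)^rQe_{r+1}\ra_{L^2}=\la1,\mathsf w1\ra_{L^2}.\qedhere
\]
\end{proof}

\subsection{Convergence and identification of switching models}

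In a word the conditional expectations are nested in a single chain, whereas an adapted function may contain products of them at every level. We pass from the former to the latter through the identity $(\E^ta)f=\E^t(af)$, valid for $\f_t$-measurable $f$.

\begin{theorem}\label{th:conv}
For switching models $\M^\nu$, $\nu\in\mathbb N$, and $\M$, the following are equivalent.
\begin{enumerate}
\item[(a)] $V(\M^\nu,\Sigma)\to V(\M,\Sigma)$ for every elementary system.
\item[(b)] $V(\M^\nu,\Sigma)\to V(\M,\Sigma)$ for every system satisfying Hypothesis \ref{hyp}.
\item[(c)] $\M^\nu$ converges to $\M$ in adapted distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). The first two steps show that (a) implies (c), and the third that (c) implies (b).

\emph{First step: removing the time averages.} Assume (a) and set $\M^\infty=\M$. Consider families $f=(f^\nu)_{\nu\in\mathbb N\cup\{\infty\}}$ with $f^\nu\in L^2(\f_T^\nu)$ and $\sup_\nu\|f^\nu\|<\infty$, under the seminorm
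\[
[f]=\|f^\infty\|+\limsup_{\nu\to\infty}\|f^\nu\|.
\]
All operations on families are performed model by model. Let $\cR$ be the closure of the linear span of the families $\mathsf w1$, where $\mathsf w$ is a word. It contains $1$ and is invariant under words. Products and adjoints of words are words, so Proposition \ref{pr:words} gives
\begin{equation}\label{gram}
\la f_1^\nu,f_2^\nu\ra_{L^2}\to\la f_1^\infty,f_2^\infty\ra_{L^2},\qquad f_1,f_2\in\cR.
\end{equation}

Call a time $t$ \emph{good} if $\E^t\cR\subset\cR$. We claim that every time $t$ regular for $\M$ is good. Let $\Lambda_+$ and $\Lambda_-$ be the averages of $\E^s$ over $[t,t+\delta]$ and $[t-\delta,t]$. In every model $0\le\Lambda_-\le\E^t\le\Lambda_+\le\Id$, whence
\[
\|(\Lambda_+-\E^t)f^\nu\|^2\le\la f^\nu,(\Lambda_+-\E^t)f^\nu\ra_{L^2}\le\la f^\nu,(\Lambda_+-\Lambda_-)f^\nu\ra_{L^2}.
\]
For $f\in\cR$ we deduce from \eqref{gram} that
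\[
[\Lambda_+f-\E^tf]^2\le4\la f^\infty,(\Lambda_+-\Lambda_-)f^\infty\ra_{L^2}.
\]
The right-hand side tends to $0$ with $\delta$, by regularity. As $\Lambda_+f\in\cR$, the claim follows.

\emph{Second step: products.} Let $t_1<\dots<t_m$ be good times. We show that every adapted function using only these times defines a family in $\cR$.

Let $\cA_{m+1}$ be the algebra of families $(g(I^\nu))$, $g\in\cC$. For $j=m,\dots,1$ let $\cB_j$ be the algebra generated by $\E^{t_j}\cA_{j+1}$, and let $\cA_j$ be the linear span of $\cA_{j+1}\cB_j$. These are unital algebras of uniformly bounded families. Put $\cR_j=\{f\in\cR:\E^{t_j}f=f\}$ and $\cR_{m+1}=\cR$, so that $\cR_j\subset\cR_{j+1}$. We claim that
\[
\cA_j\cR_j\subset\cR,\qquad j=1,\dots,m+1.
\]
This is known for $j=m+1$. Assume it for $j+1$, and let $a\in\cA_{j+1}$ and $f\in\cR_j$. Then $af\in\cR$, and since $t_j$ is good,
\[
(\E^{t_j}a)f=\E^{t_j}(af)\in\cR_j.
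\]
Hence $\cB_j\cR_j\subset\cR_j$. Another use of the induction hypothesis gives the claim for $j$.

Since $1\in\cR_1$, we obtain $\cA_1\subset\cR$. For each $j$, the algebra $\cA_1$ is spanned by products $ab_j\cdots b_1$ with $a\in\cA_{j+1}$ and $b_l\in\cB_l$, and
\[
\E^{t_j}(ab_j\cdots b_1)=(\E^{t_j}a)\,b_j\cdots b_1\in\cA_1.
\]
So $\cA_1$ is stable under all the $\E^{t_j}$, and contains every adapted function $\xi$ using these times. Applying \eqref{gram} to $\xi$ and $1$ gives $m_\xi(\M^\nu)\to m_\xi(\M)$.

\emph{Third step: continuity of the costs.} Assume (c), fix $\Sigma$, and let $\tilde F$ be as in the proof of Proposition \ref{pr:ric}. Choose a grid $0=t_0<\dots<t_N=T$ of mesh $\delta$ whose interior points are regular for $\M$. In any model set
\[
Y_N=G(I_T),\qquad Y_j=\E^{t_j}\Big[Y_{j+1}+\int_{t_j}^{t_{j+1}}\tilde F(s,I_s,Y_{j+1})\,ds\Big].
\]
Write $P_t=M_t-\int_0^t\tilde F(s,I_s,P_s)\,ds$, where the martingale $M$ is bounded independently of the model. Use the Frobenius norm on matrices, and put $\delta_j=t_{j+1}-t_j$ and $\epsilon_j=\|P_{t_j}-Y_j\|$. Then $\epsilon_N=0$ and
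\[
\epsilon_j\le(1+c\delta_j)\epsilon_{j+1}+c\delta_j\big(\|M_{t_{j+1}}-M_{t_j}\|+\delta\big).
\]
By orthogonality of the increments, $\sum_j\delta_j\|M_{t_{j+1}}-M_{t_j}\|\le\sqrt{T\delta}\,\|M_T\|$. The discrete Gronwall lemma now shows that $\E\la Y_0x,x\ra$ differs from the optimal cost by at most $c'\sqrt\delta$, with $c'$ independent of the model and of the grid.

The function $\tilde F$ is a polynomial in $\pi(P)$ with coefficients continuous in $(s,i)$, and $\pi$ is a uniform limit of polynomials on bounded sets. By backward induction, the entries of $Y_j$ are uniform limits of adapted functions using the times $t_j,\dots,t_{N-1}$, uniformly over models. The operator $\E^{t_0}$ disappears when we take the expectation of $Y_0$. Hence (c) implies the convergence of $\E\la Y_0x,x\ra$ along the sequence, and (b) follows on letting $\delta\to0$.
\end{proof}

\begin{theorem}\label{th:ident}
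For switching models $\M$ and $\wh\M$, the following are equivalent.
\begin{enumerate}
\item[(a)] $V(\M,\Sigma)=V(\wh\M,\Sigma)$ for every elementary system.
\item[(b)] $V(\M,\Sigma)=V(\wh\M,\Sigma)$ for every system satisfying Hypothesis \ref{hyp}.
\item[(c)] $\M$ and $\wh\M$ have the same adapted distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:conv} and its proof to the constant sequence $\M^\nu=\wh\M$. We only have to check that, under (a), every $t\in[0,T]$ is good. This is trivial for $t=T$. If $t<T$ and $f=\mathsf w1$, then $f^\nu$ is the same for all finite $\nu$. Right-continuity of the two filtrations then gives $[\Lambda_+f-\E^tf]\to0$ as $\delta\to0$, so $\E^tf\in\cR$. By linearity and density $t$ is good.
\end{proof}

\subsection{Systems of bounded dimension}

The dimension of the system in Proposition \ref{pr:real} grows with the accuracy required. For noise-free systems such growth cannot be avoided. The models below receive news at deterministic times, so they do not satisfy Assumption (A) of \cite{CFGT}. The proof adapts a standard obstruction to approximation by ridge functions \cite{LP}.

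\begin{proposition}\label{pr:dim}
For every $n$ there are two switching models with two regimes which have different adapted distributions, but the same optimal cost for every system with $C=0$ and state dimension at most $n$.
\end{proposition}

\begin{proof}
Fix $0<t_1<t_2<t_3<T$, distinct regimes $i_0,i_1$, and $r=2n+2$ distinct numbers $p_1,\dots,p_r\in(0,1)$. To a law $\mu$ on the simplex of probability vectors in $\R^r$ we associate the following model. At time $t_1$ a vector $w$ with law $\mu$ is announced. At time $t_2$ an index $j$ drawn from $w$ is announced. At time $t_3$ the regime moves from $i_0$ to $i_1$ with probability $p_j$. There are no other switches or news.

Let $f\in C(K)$ satisfy $f(i_0)=0$ and $f(i_1)=1$, and let $L_j$ be the Lagrange polynomials of the nodes $p_1,\dots,p_r$. Then $w_j=\E^{t_1}[L_j(\E^{t_2}f(I_T))]$. So the adapted distribution determines the moments of $\mu$, and hence $\mu$.

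Fix a system as in the statement. Between the three times, \eqref{ric} is an ordinary Riccati equation. Let $G_0,G_1$ be the two possible values of $P_{t_3}$. Let $R(p)$ be the value at $t_2$ of the solution in regime $i_0$ that equals $(1-p)G_0+pG_1$ at $t_3$. The optimal cost depends on $\mu$ only through
\begin{equation}\label{ridge}
\int\Psi\Big(R(p_r)+\sum_{j<r}w_j\big(R(p_j)-R(p_r)\big)\Big)\,\mu(dw),
\end{equation}
where $\Psi$ is the Riccati flow from $t_2$ back to $t_1$. It is smooth near the non-negative matrices.

As $C=0$, the linear Hamiltonian system of the Riccati equation gives $R(p)=Y(p)X(p)^{-1}$ for $p\in[0,1]$, with $X,Y$ affine in $p$. For every linear functional $\ell$, the function $\ell(R(p))$ is thus a ratio of two polynomials of degree at most $n$, with denominator $\det X(p)\ne0$. Consequently $z=(\ell(R(p_j)))_{j\le r}$ is a zero of
\[
\Delta(z)=\det\big[\,1,\ p_j,\ \dots,\ p_j^n,\ z_j,\ z_jp_j,\ \dots,\ z_jp_j^n\,\big]_{j=1,\dots,r}.
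\]
This polynomial does not depend on the system. It is homogeneous of degree $n+1$, and is unchanged when a constant is added to all the $z_j$. It is not identically zero: at $n+1$ zeros followed by $n+1$ ones it is a product of two Vandermonde determinants.

Use $w_1,\dots,w_{r-1}$ as coordinates on the simplex. By the chain rule, the nonzero differential operator $\mathcal D=\Delta(\partial_{w_1},\dots,\partial_{w_{r-1}},0)$ annihilates the integrand in \eqref{ridge}. Let $\chi\ne0$ be smooth with compact support in the interior of the simplex. Then $\mathcal D\chi$ has integral zero, and taking Fourier transforms shows that $\mathcal D\chi\neq0$. Adding $\pm\varepsilon\mathcal D\chi$ to the uniform density, with $\varepsilon$ small, gives two distinct laws $\mu$. By integration by parts they give the same value to \eqref{ridge} for all the systems considered.
\end{proof}

\section{Solution of the comparison problem}

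\subsection{Causal contractions}

\begin{definition}
A \emph{causal contraction} from $\wh\M$ to $\M$ is a linear map $\Gamma:L^2(\wh\f_T)\to L^2(\f_T)$ of norm at most one such that
\[
\Gamma1=1,\qquad\Gamma\big(g(\wh I)f\big)=g(I)\,\Gamma f,\qquad\Gamma L^2(\wh\f_t)\subset L^2(\f_t),
\]
for all $f\in L^2(\wh\f_T)$, all bounded measurable $g$ on $\D$ and all $t\in[0,T]$.
\end{definition}

Such a map preserves expectations, because $\la\Gamma^*1,1\ra_{L^2}=1$ and $\|\Gamma^*1\|\le1$ force $\Gamma^*1=1$.

\begin{theorem}\label{th:order}
For switching models $\M$ and $\wh\M$, the following are equivalent.
\begin{enumerate}
\item[(a)] $V(\M,\Sigma)\le V(\wh\M,\Sigma)$ for every elementary system.
\item[(b)] $V(\M,\Sigma)\le V(\wh\M,\Sigma)$ for every path-dependent system.
\item[(c)] There is a causal contraction from $\wh\M$ to $\M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). The first two steps show that (a) implies (c), and the third that (c) implies (b).

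\emph{First step: finitely many variables.} By (a) and Proposition \ref{pr:real}, $v(\M;Q,b,x)\le v(\wh\M;Q,b,x)$ for all data. Fix $t_1,\dots,t_m<T$ and $f_j\in L^2(\wh\f_{t_j})$, and put $f=(1,f_1,\dots,f_m)$. For small $\delta>0$ let $\mathcal Y_\delta$ be the set of vectors $y=(1,y_1,\dots,y_m)$ with $y_j\in L^2(\f_{t_j+\delta})$. For $Q\ge0$ with entries in $\cC$ define
\[
\Phi(Q,y)=\E\la Q(I)y,y\ra-\wh\E\la Q(\wh I)f,f\ra.
\]
Take $x=(1,0,\dots,0)$ and $b=\kappa\diag(0,1_{(t_1,t_1+\delta]},\dots,1_{(t_m,t_m+\delta]})$. In $\M$ every terminal state belongs to $\mathcal Y_\delta$. In $\wh\M$ the state $f$ can be reached with energy $\sum_j\|f_j\|^2/(\kappa^2\delta)$. Letting $\kappa\to\infty$ we find
\begin{equation}\label{infphi}
\inf_{y\in\mathcal Y_\delta}\Phi(Q,y)\le0.
\end{equation}

The function $\Phi$ is linear in $Q$, and convex and continuous in $y$. Given $Q_1,\dots,Q_p$, consider the convex set of those $z\in\R^p$ for which some $y\in\mathcal Y_\delta$ satisfies $z_l\ge\Phi(Q_l,y)$ for all $l$. Its closure contains $0$, since otherwise separation would produce a non-negative combination of the $Q_l$ violating \eqref{infphi}.

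It follows that the closed convex sets $\{y\in\mathcal Y_\delta:\Phi(Q,y)\le\varepsilon\}$ have the finite intersection property as $Q$, $\varepsilon>0$ and $\delta>0$ vary. Those with $Q=\Id$ are weakly compact, so all of them have a common point $y$. By right-continuity $y_j\in L^2(\f_{t_j})$. Choosing $Q=(g_jg_l)_{j,l}$ we obtain
\begin{equation}\label{contr}
\Big\|g_0(I)+\sum_{j=1}^mg_j(I)y_j\Big\|\le\Big\|g_0(\wh I)+\sum_{j=1}^mg_j(\wh I)f_j\Big\|,\qquad g_0,\dots,g_m\in\cC.
\end{equation}

\emph{Second step: construction of $\Gamma$.} The conditions \eqref{contr} are weakly closed and imply $\|y_j\|\le\|f_j\|$. Tychonoff's theorem therefore lets us assign to every pair $(t,f)$, with $t<T$ and $f\in L^2(\wh\f_t)$, an element $y_{t,f}\in L^2(\f_t)$ in such a way that \eqref{contr} holds for every finite set of pairs. The rule
\[
\Gamma\Big(g_0(\wh I)+\sum_jg_j(\wh I)f_j\Big)=g_0(I)+\sum_jg_j(I)\,y_{t_j,f_j}
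\]
is then a well-defined linear contraction on a subspace of $L^2(\wh\f_T)$. Extend it by continuity to the closure, and by zero to the orthogonal complement. Both spaces are invariant under the self-adjoint multiplications by $g(\wh I)$, $g\in\cC$. Hence $\Gamma(g(\wh I)f)=g(I)\Gamma f$ for $g\in\cC$, and for bounded measurable $g$ by the monotone class theorem. The other requirements hold by construction.

\emph{Third step: transfer of controls.} Assume (c), and let $\bar\Gamma=\Gamma\otimes\Id$ act between the $L^2$ spaces of the Brownian extensions. It is a contraction that fixes constants and maps $L^2(\wh\g_t)$ into $L^2(\g_t)$. By the monotone class theorem it commutes with multiplication by bounded measurable functionals of the regime and of $W$.

Applied at each time and to each component, $\bar\Gamma$ sends square-integrable progressive processes to processes having a version of the same kind. It commutes with time integrals. It also commutes with It\^o integrals: for simple integrands truncate the increments of $W$, and in general use the It\^o isometry.

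Let $\hat u$ be a control in $\wh\M$, with state $\wh X$. Applying $\bar\Gamma$ to the state equation shows that $X=\bar\Gamma\wh X$ is a version of the state for the control $u=\bar\Gamma\hat u$ in $\M$. The cost of $u$ is the sum of the squared $L^2$ norms of $S^{1/2}X$, $u$ and $G^{1/2}X_T$. Each of these is the image under $\bar\Gamma$ of the corresponding object in $\wh\M$. Thus $J(u)\le\wh J(\hat u)$.
\end{proof}

\subsection{Comparison of sensors}

Let $\Theta$ be a finite set. A \emph{plant} is a pair $(I,H)$ of c\`adl\`ag processes with values in $K$ and $\Theta$, with an arbitrary joint law. The controller sees the regime $I$ but not the condition $H$. A \emph{sensor} with $p$ alarms is a family $\alpha=(\alpha_\theta)_{\theta\in\Theta}$ of vectors in $[0,\infty)^p$. Given $(I,H)$, its output $N^\alpha$ consists of $p$ independent Poisson processes with intensity vector $\alpha_{H_t}$. We denote by $\M^\alpha$ the model whose filtration is the usual augmentation of the one generated by $I$ and $N^\alpha$.

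We say that $\alpha$ \emph{dominates} $\beta$ if $V(\M^\alpha,\Sigma)\le V(\M^\beta,\Sigma)$ for every plant and every system.

\begin{theorem}\label{th:sensor}
Let $\alpha$ and $\beta$ be sensors with $p$ and $q$ alarms. Then $\alpha$ dominates $\beta$ if and only if there are $M\in\R^{p\times q}$ and $c\in\R^q$ such that
\begin{equation}\label{lmi}
\beta_\theta=M'\alpha_\theta+c,\qquad M'\diag(\alpha_\theta)M\le\diag(\beta_\theta),\qquad\theta\in\Theta.
\end{equation}
\end{theorem}

The entries of $M$ and $c$ may have either sign. By a Schur complement, \eqref{lmi} is a linear matrix inequality.

\begin{proof}
\emph{First step: sufficiency.} We use the second quantization of $M$ (see \cite{Pa}), conditionally on the plant. For a bounded measurable $f:[0,T]\to\R^q$, let $\Pi^\beta(f)$ be the product of $1+f^z(s)$ over all pairs $(s,z)$ such that alarm $z$ sounds at time $s$. Define $\Pi^\alpha$ in the same way. The exponential formula for Poisson processes reads
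\[
\E[\Pi^\beta(f)\mid I,H]=\exp\int_0^T\la\beta_{H_s},f(s)\ra\,ds.
\]
Take finitely many such $f_j$ and bounded measurable $g_j$ on $\D$, and put
\begin{gather*}
a_{jl}=\int_0^T\la\diag(\alpha_{H_s})Mf_j,Mf_l\ra\,ds,\qquad b_{jl}=\int_0^T\la\diag(\beta_{H_s})f_j,f_l\ra\,ds,\\
\gamma_j=g_j(I)\exp\int_0^T\la\beta_{H_s},f_j\ra\,ds.
\end{gather*}
By the inequality in \eqref{lmi}, $0\le(a_{jl})\le(b_{jl})$ as symmetric matrices. The Schur product theorem gives the same order for all entrywise powers, so $(e^{a_{jl}})\le(e^{b_{jl}})$. The exponential formula and the equality in \eqref{lmi} now yield
\begin{align*}
\Big\|\sum_jg_j(I)\,e^{\int_0^T\la c,f_j\ra ds}\,\Pi^\alpha(Mf_j)\Big\|^2
&=\E\sum_{j,l}\gamma_j\gamma_le^{a_{jl}}\\
&\le\E\sum_{j,l}\gamma_j\gamma_le^{b_{jl}}=\Big\|\sum_jg_j(I)\,\Pi^\beta(f_j)\Big\|^2.
\end{align*}
Hence the formula
\[
\Gamma\big(g(I)\Pi^\beta(f)\big)=g(I)\,e^{\int_0^T\la c,f\ra ds}\,\Pi^\alpha(Mf),
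\]
in which $H$ does not appear, defines a linear contraction.

Let $g$ depend only on the path up to time $t$, and let $f$ vanish after $t$. By the monotone class theorem, the corresponding variables $g(I)\Pi^\beta(f)$ span a dense subspace of $L^2(\sigma(I_s,N^\beta_s:s\le t))$. Their images are known at time $t$ in $\M^\alpha$. Taking $t=T$ extends $\Gamma$ to the whole space, and right-continuity gives $\Gamma L^2(\f^\beta_t)\subset L^2(\f^\alpha_t)$ for all $t$. So $\Gamma$ is a causal contraction, and Theorem \ref{th:order} applies.

\emph{Second step: a test plant.} Assume that $\alpha$ dominates $\beta$. We discard the alarms of $\alpha$ that have rate zero in every condition; they will receive zero rows in $M$.

Let $\eta$ be uniform on $\Theta$ and $0<\delta<T/2$. Let $H_t=\eta$ for $t<\delta$, and let $H_t$ be a fixed element of $\Theta$ afterwards. Choose disjoint subintervals of $(T/2,T)$ indexed by $\Theta$. Let $I$ make a single switch, from $i_0$ to $i_1\neq i_0$, at a time uniformly distributed on the interval indexed by $\eta$. Thus $\eta$ is a function of the regime path.

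Theorem \ref{th:order} provides a causal contraction $\Gamma$ from $\M^\beta$ to $\M^\alpha$. Put $y=\Gamma N^\beta_\delta$. Since $\Gamma$ preserves expectations, contracts norms and commutes with $1_{\{\eta=\theta\}}$,
\begin{equation}\label{unbiased}
\E[y\mid\eta=\theta]=\delta\beta_\theta,\qquad\operatorname{Cov}(y\mid\eta=\theta)\le\delta\diag(\beta_\theta).
\end{equation}
The vector $y$ is a function of $(N^\alpha_s)_{s\le T/2}$, whose conditional law given $(N^\alpha_\delta,\eta)$ does not depend on $\eta$. Replacing $y$ by $\E[y\mid N^\alpha_\delta]$ therefore preserves \eqref{unbiased}, and we may write $y=\phi(N^\alpha_\delta)$.

\emph{Third step: the limit $\delta\to0$.} Let $\pi_\theta$ be the law of $N_\delta^\alpha$ given $\eta=\theta$, and put $D(j)=\phi(j)-\phi(0)$ for a vector of counts $j$. Write the covariance as half the second moment of the difference of two independent copies, and keep the terms where one count vector is zero. This gives
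\begin{equation}\label{second}
\pi_\theta(0)\sum_j\pi_\theta(j)D(j)D(j)'\le\delta\diag(\beta_\theta).
\end{equation}
Here $\pi_\theta(0)=1+O(\delta)$ and $\pi_\theta(e_l)=\delta\alpha^l_\theta\,\pi_\theta(0)$. So the matrix $M_\delta$ with rows $D(e_l)'$ satisfies
\[
M_\delta'\diag(\alpha_\theta)M_\delta\le(1+O(\delta))\diag(\beta_\theta),\qquad\theta\in\Theta,
\]
and in particular stays bounded as $\delta\to0$.

Two or more alarms occur with probability $O(\delta^2)$. By \eqref{second} and the Cauchy--Schwarz inequality, they contribute $O(\delta^{3/2})$ to the mean of $D(N^\alpha_\delta)$. The first relation in \eqref{unbiased} thus becomes
\[
\beta_\theta-M_\delta'\alpha_\theta=\phi(0)/\delta+O(\delta^{1/2}).
\]
As $\phi(0)$ does not depend on $\theta$, any limit point $M$ of $M_\delta$ satisfies \eqref{lmi} for some $c$.
\end{proof}

By \emph{inspections at rate} $\lambda>0$ we mean the sensor $\alpha_\theta=\lambda e_\theta\in\R^\Theta$. It reports the current condition exactly, at the jump times of an independent Poisson process.

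\begin{corollary}\label{co:insp}
Inspections at rate $\lambda$ dominate a single alarm with rates $(\beta_\theta)_{\theta\in\Theta}$ if and only if
\[
\lambda\ge\Big(\max_\theta\sqrt{\beta_\theta}-\min_\theta\sqrt{\beta_\theta}\Big)^2.
\]
\end{corollary}

\begin{proof}
Condition \eqref{lmi} reads $\beta_\theta=\lambda M_\theta+c$ and $\lambda M_\theta^2\le\beta_\theta$. It asks that the intervals with centres $\beta_\theta$ and radii $\sqrt{\lambda\beta_\theta}$ have a common point $c$. Finitely many intervals do so if and only if they meet pairwise. The intervals of $\theta_1$ and $\theta_2$ meet if and only if $|\sqrt{\beta_{\theta_1}}-\sqrt{\beta_{\theta_2}}|\le\sqrt\lambda$.
\end{proof}

\begin{remark}
This ranking can be reversed by a convex cost that is not quadratic. Let $\Theta=\{0,1\}$, $0<\beta_0<\beta_1$ and $\lambda<\beta_1-\beta_0$. Take the test plant of the proof of Theorem \ref{th:sensor}, the scalar equation $dX_t=1_{(\delta,T/2]}(t)u_t\,dt$ with $X_0=0$, and the cost
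\[
\E\Big[|X_T-\eta|+\varepsilon\int_0^T|u_t|^2dt\Big].
\]
With inspections, nothing is learnt about $\eta$ before $T/2$ unless an inspection occurs before $\delta$. The optimal cost is therefore at least $\frac12e^{-\lambda\delta}$. With the alarm, steer to $X_T=1$ if it sounds before $\delta$ and stay at $0$ otherwise. As $\varepsilon\to0$, the cost of this control tends to
\[
\tfrac12\big(1-e^{-\beta_0\delta}+e^{-\beta_1\delta}\big)=\tfrac12-\tfrac12(\beta_1-\beta_0)\delta+O(\delta^2).
\]
So the alarm is strictly better when $\delta$, and then $\varepsilon$, are small. Yet, by Corollary \ref{co:insp}, throughout the range $(\sqrt{\beta_1}-\sqrt{\beta_0})^2\le\lambda<\beta_1-\beta_0$ inspections are at least as good for every linear-quadratic system.
\end{remark}

\end{document}
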